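# Differentiability Of The Control To State Map For Surface Shape With Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape of an interface can be steered by the pressure acting on it, the position of its rim, or its surface tension. For the prescribed mean curvature equation in graph form with large data, the state is only a function of bounded variation: it may jump, and it may detach from its boundary values. We prove that the control to state map is nevertheless continuously Fréchet differentiable, on every bounded $C^{1,1}$ domain in $\mathbb R^n$, $n\ge2$, in two settings. With positive gravity, this holds with values in $L^r$, $r<\infty$, for all bounded pressures, $C^{1,1}$ boundary values and positive Lipschitz scalar surface tensions. Without gravity and with constant surface tension, it holds with values in $L^1$, for all $C^{1,1}$ boundary values and all Lipschitz curvatures satisfying Giaquinta's strict solvability condition. In the second setting, finitely many values of the integral of the curvature are excluded when the boundary is disconnected. The derivative solves a linear degenerate elliptic equation, and the first order optimality conditions retain their classical form. Examples show that a second derivative need not exist and that the first can fail to exist at unbounded controls.

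## Introduction

An interface spanning a frame can be reshaped by changing the pressure on it, by moving the frame, or by altering its surface tension, for instance with adsorbed particles. Gradient based design rests on the derivative of the shape with respect to these controls. Antil and Walker [4] obtained the derivative with respect to the pressure for nearly flat graphs. We show that differentiability persists for large data, when the surface develops vertical parts.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, connected, open set of class $C^{1,1}$ with outer normal $\nu$. We write $W^k_p$ for the Sobolev spaces and $\mathring W^1_p$ for the subspace with zero trace. Spaces and integrals are over $\Omega$ unless indicated otherwise. We consider the problem
$$
\inf\ \mathcal J:=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{over }c=(u,v,K)\in U_{ad},\tag{1}
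$$
subject to
$$
-\operatorname{div}\Big(K\frac{\nabla y}{\mathcal Q(y)}\Big)+\kappa y=u\ \text{ in }\Omega,\qquad y=v\ \text{ on }\partial\Omega .\tag{2}
$$
Here $\mathcal Q(y)=(1+|\nabla y|^2)^{1/2}$, $\alpha>0$, $K>0$ is a scalar surface tension, and the constant $\kappa\ge0$ represents gravity. The problem in [4] has $\kappa=0$, $K=1$ and $v$ fixed. Control by the boundary values and by the surface tension are proposed there as future work.

For large data, (2) may have no classical solution. If $\partial\Omega$ has negative mean curvature somewhere, this happens already for minimal surfaces with suitable smooth $v$ [18]. A bounded $u$ can also produce interior jumps (Section 4.3). The state is therefore defined as a minimizer over $BV(\Omega)$ of
$$
\mathcal E(y)=\mathcal A(y)+\int\Big(\frac\kappa2y^2-uy\Big),\qquad 
\mathcal A(y)=\int K\mathcal Q(y)+\int K\,d|D^sy|+\int_{\partial\Omega}K|y-v|,\tag{3}
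$$
where $Dy=\nabla y\,dx+D^sy$. We call the jumps of $y$, and the gaps between $y$ and $v$, *walls*. The last two terms of $\mathcal A$ are nonsmooth, so the state solves a variational inequality. Solution maps of variational inequalities are usually only directionally differentiable [10, 19], and one expects a kink whenever a wall opens.

Earlier work avoids walls. The analyses in [3, 4] use smallness conditions to keep the gradient bounded. Theorem 1.7 of the preprint version of [4] is stated for arbitrary $v$, but its proof linearizes at $y=0$, and by [18] it cannot hold in $W^2_p$ for all $v$ and $\Omega$. Weighted spaces for degenerate linearizations appear in Casas and Fernández [8]. Christof [9] proved Fréchet differentiability for a semilinear equation with a non-Lipschitz term. In [8, 9] the energy is coercive in a reflexive Sobolev space and there are no walls. We know of no earlier differentiability result for (3) at states with walls.

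Our main result is that the expected kink does not occur. Let $\mathcal S$ denote the control to state map.

1. **With gravity** (Theorem 1.5). If $\kappa>0$, then $\mathcal S$ is continuously Fréchet differentiable from $\{(u,v,K)\in L^\infty\times W^2_\infty\times W^1_\infty:\min K>0\}$ into $L^r$ for every $r<\infty$.
2. **Without gravity** (Theorem 2.4). If $\kappa=0$ and $K=1$, then $\mathcal S$ is single valued and continuously Fréchet differentiable from $\{(u,v)\in W^1_\infty\times W^2_\infty:\|u\|_{W^{-1}_\infty}<1\}$ into $L^1$. If $\partial\Omega$ is disconnected, finitely many values of $\int u$ are excluded. No state exists when $\|u\|_{W^{-1}_\infty}>1$.

Neither result assumes mean convexity, strict complementarity, or any structure of the set where walls form. The derivative solves the formal linearization of (2) in the completion of $C_c^\infty(\Omega)$ under the linearized energy. This gives a classical optimality system for (1) (Theorem 3.1).

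The proof has two ingredients. The first is a bound, up to the boundary, on the linearized energy of $\log\mathcal Q(y)$ (Theorem 1.2). It shows that walls have zero capacity for the linearized operator, uniformly in the data. Its proof uses an integral identity of Reilly type [20]; see [11] for related boundary estimates and [5] for logarithmic test functions in linear growth problems. Cutting off with a function of the weight is an idea from the theory of Markov uniqueness [21].

The second ingredient is needed only when $\kappa=0$. We show that a boundary wall cannot move inward to first order (Theorem 2.3). Here we use the regularity of the graph completed by its walls, due to Duzaar and Steffen [12] and Bourni [6].

To summarize, smallness of the data is replaced by regularity of the control. Whereas [4] allows small $u\in L^p$, $p>n$, we require $u\in L^\infty$ if $\kappa>0$ and $u\in W^1_\infty$ if $\kappa=0$. Section 4 shows, for $n=2$, that these classes cannot be replaced by $L^p$ with $p<3$ and by $C^{0,\beta}$ with $\beta<1$, respectively.

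## 1. The State Equation

### 1.1. Weak Solution

Let $\mathcal X=L^\infty\times W^2_\infty\times W^1_\infty$ and $U=\{(u,v,K)\in\mathcal X:\min_{\overline\Omega}K>0\}$. We write $c_j\overset{*}{\rightharpoonup}c$ if the sequence is bounded in $\mathcal X$, $u_j\to u$ weakly-$*$, $v_j\to v$ in $C^1(\overline\Omega)$ and $K_j\to K$ uniformly. Every bounded sequence has a subsequence converging in this sense.

We use two standard facts [2, Theorems 2.38, 2.39], [5, Lemma B.2]. The functional $\mathcal A$ is lower semicontinuous in $L^1$. Every $y\in BV$ is the $L^1$ limit of functions $y_j\in v+C^\infty_c$ with $\mathcal A(y_j)\to\mathcal A(y)$. Truncation at levels beyond $\|v\|_{L^\infty}$ does not increase $\mathcal A$, so
$$
\inf_{BV}\mathcal E=\inf_{v+\mathring W^1_2}\mathcal E.\tag{4}
$$

For $0<\delta\le1$, the *regularized state* is the minimizer of $\mathcal E(y)+\frac\delta2\int K|\nabla y|^2$ over $v+\mathring W^1_2$. The value $\delta=0$ refers to the minimizers of (3). If $\kappa>0$, the direct method and strict convexity give a unique state $y=\mathcal S_\delta(c)$ for each $\delta\in[0,1]$, and we write $\mathcal S=\mathcal S_0$. By truncation,
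$$
\|y\|_{L^\infty}\le\max\{\|v\|_{L^\infty},\ \|u\|_{L^\infty}/\kappa\}.\tag{5}
$$
Variations in $C^\infty_c$ show that every state satisfies
$$
-\operatorname{div}(K\sigma)+\kappa y=u,\qquad\sigma:=\big(\mathcal Q(y)^{-1}+\delta\big)\nabla y.\tag{6}
$$
An index $j$ on any object means that it is formed with the $j$-th data and state.

**Lemma 1.1** (stability). *Let $c_j\overset{*}{\rightharpoonup}c$ in $U$, $\kappa_j\to\kappa$ and $0\le\delta_j\to0$. Let $y_j$ be corresponding states, bounded in $L^\infty$. Then a subsequence converges in $L^1$ to a minimizer $y$ of $\mathcal E$, and along it*
$$
\mathcal A_j(y_j)\to\mathcal A(y),\qquad\delta_j^{1/2}\nabla y_j\to0\text{ in }L^2,\qquad\nabla y_j\to\nabla y\text{ in measure}.
$$

*Proof.* Compare $y_j$ with $\phi-v+v_j$, where $\phi\in v+\mathring W^1_2$. By (4), the upper limit of the minimal energies is at most $\inf\mathcal E$. Hence $y_j$ is bounded in $BV$, a subsequence converges in $L^1$, and $\mathcal A_j(y_j)-\mathcal A(y_j)\to0$. Lower semicontinuity shows that the limit is a minimizer and gives the first two convergences.

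Next, by convexity of the last two terms in $\mathcal A$,
$$
0\le\int K\Big(\frac{\mathcal Q(y_j)+\mathcal Q(y)}2-\mathcal Q\Big(\frac{y_j+y}2\Big)\Big)\le\frac{\mathcal A(y_j)+\mathcal A(y)}2-\mathcal A\Big(\frac{y_j+y}2\Big).
$$
The right hand side tends to zero by lower semicontinuity. As a function of $\nabla y_j(x)$, the integrand is strictly increasing along every ray from $\nabla y(x)$. This gives the convergence in measure. $\square$

### 1.2. Energy Estimate For The Slope

The linearization of (6) has the coefficient $KA_\delta$, where
$$
A_\delta=A[y]+\delta I,\qquad A[y]=\frac1{\mathcal Q(y)}\Big(I-\frac{\nabla y\nabla y^T}{\mathcal Q(y)^2}\Big).
$$
The eigenvalues of $A[y]$ are $\mathcal Q^{-3}$ along $\nabla y$ and $\mathcal Q^{-1}$ in the orthogonal directions. For $\zeta\in W^1_2$ and $R>0$, set
$$
\mathcal D\zeta=(KA_\delta)^{1/2}\nabla\zeta,\qquad\eta_R=\big(1-R^{-1}\log\mathcal Q(y)\big)^+ .
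$$
Then $\eta_R\uparrow1$ almost everywhere as $R\to\infty$. Moreover,
$$
(\min K)\|\nabla\zeta\|_{L^2}^2\le e^{3R}\|\mathcal D\zeta\|^2_{L^2}\quad\text{if }\zeta\in W^1_2\text{ vanishes on }\{\eta_R=0\}.\tag{7}
$$

**Theorem 1.2** (walls have zero capacity). *Let $c\in U$, $\kappa>0$, $\delta\in[0,1]$ and $y=\mathcal S_\delta(c)$. Then $\eta_R\in W^1_2(\Omega)$ and*
$$
\|\mathcal D\eta_R\|_{L^2}^2\le CR^{-2}\mathcal A(y),\tag{8}
$$
*where $C$ depends only on $\Omega$ and on upper bounds for $\|c\|_{\mathcal X}$, $1/\min K$ and $\kappa$. The estimate also holds for every limit of such states in the sense of Lemma 1.1, including limits with $\kappa=0$.*

*Proof.* In the first three steps, $\delta>0$ and the domain and data are smooth. Then (6) is uniformly elliptic and $y\in C^\infty(\overline\Omega)$ [15, Chapter 15]. The constants will depend on the domain only through its volume, its perimeter and a bound for its curvatures. By (5), $|u-\kappa y|\le C$.

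$\boxed{1}$ *Interior terms.* Let $X=\nabla y/(1+\mathcal Q)$. Then $\nabla X=B\,D^2y$ and $\nabla\sigma=A_\delta D^2y$. The symmetric matrix $B$ has the eigenvalue $(\mathcal Q(1+\mathcal Q))^{-1}$ along $\nabla y$ and $(1+\mathcal Q)^{-1}$ in the orthogonal directions. With the Frobenius norm, put
$$
P:=\operatorname{tr}(\nabla\sigma\,\nabla X)=\big|A_\delta^{1/2}D^2y\,B^{1/2}\big|^2 .
$$
Since $B\ge(2\mathcal Q^2)^{-1}I$ and $\nabla\log\mathcal Q=D^2y\,\nabla y/\mathcal Q^2$, we have
$$
\big|A_\delta^{1/2}\nabla\log\mathcal Q\big|^2\le2P.\tag{9}
$$
The Cauchy–Schwarz inequality gives
$$
|\operatorname{div}X|^2\le P\operatorname{tr}(A_\delta^{-1}B)\le nP\min\{\mathcal Q,\ (\delta\mathcal Q)^{-1}\}.
$$
By (6), $|\operatorname{div}\sigma|\le C(1+\delta\mathcal Q)$. Therefore
$$
|\operatorname{div}\sigma\operatorname{div}X|\le C(P\mathcal Q)^{1/2}\le\tfrac12P+C\mathcal Q .
$$
We integrate the identity $\operatorname{div}\big(X\operatorname{div}\sigma-(X\cdot\nabla)\sigma\big)=\operatorname{div}X\operatorname{div}\sigma-P$ and obtain
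$$
\frac12\int P\le C\int\mathcal Q+\Big|\int_{\partial\Omega}b\,\Big|,\qquad b:=\big(X\operatorname{div}\sigma-(X\cdot\nabla)\sigma\big)\cdot\nu .\tag{10}
$$

$\boxed{2}$ *Boundary terms.* Let $q=\partial_\nu y$ and $\mu(\mathcal Q)=(\mathcal Q^{-1}+\delta)/(1+\mathcal Q)$. Denote by $\nabla_T$ and $\Delta_T$ the gradient and Laplacian of $\partial\Omega$, and let $\mathrm{II}=\nabla_T\nu$. Both $X$ and $\sigma$ are multiples of $\nabla y$, so the derivatives of the scalar factor in $\sigma$ cancel in $b$. Since $y=v$ on $\partial\Omega$,
$$
\begin{aligned}
b&=\mu\,\big(q\Delta y-\nu\cdot D^2y\,\nabla y\big)\\
&=\mu\,\big(q\Delta_Tv+q^2\operatorname{tr}\mathrm{II}+\mathrm{II}(\nabla_Tv,\nabla_Tv)\big)-\mu\,\nabla_Tv\cdot\nabla_Tq .
\end{aligned}
$$
As $\mu\mathcal Q^2\le1+\delta\mathcal Q$, the first group of terms is bounded by $C(1+\delta|q|)$.

For the last term, write $\mathcal Q^2=\ell+q^2$ with $\ell=1+|\nabla_Tv|^2$, and define
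$$
F(\ell,q)=\int_0^q\mu\big(\sqrt{\ell+s^2}\big)\,ds .
$$
From $|\mu|+|\mu'|\le C(\mathcal Q^{-2}+\delta)$ we get $|F|+|\partial_\ell F|\le C(1+\delta|q|)$. Integration by parts on $\partial\Omega$ gives
$$
-\int_{\partial\Omega}\mu\,\nabla_Tv\cdot\nabla_Tq=\int_{\partial\Omega}\big(F\Delta_Tv+\partial_\ell F\,\nabla_Tv\cdot\nabla_T\ell\big).
$$
Hence $\big|\int_{\partial\Omega}b\big|\le C+C\delta\int_{\partial\Omega}|q|$.

$\boxed{3}$ *The boundary flux.* The function $e=y-v$ vanishes on $\partial\Omega$ and satisfies $|\operatorname{div}(K\bar A\nabla e)|\le C_0$, where
$$
\bar A=\delta I+\int_0^1A[v+se]\,ds\ge\delta I .
$$
Let $e^*$ solve $-\operatorname{div}(K\bar A\nabla e^*)=C_0$ with zero boundary values. The maximum principle gives $|e|\le e^*$, so
$$
\delta\int_{\partial\Omega}K|\partial_\nu e|\le-\int_{\partial\Omega}K\bar A\nabla e^*\cdot\nu=C_0|\Omega| .
$$
Thus the boundary term in (10) is bounded. Now (9) and (10) imply $\|\mathcal D\log\mathcal Q\|_{L^2}^2\le C\mathcal A(y)$, and (8) follows.

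$\boxed{4}$ *Approximation.* Suppose that (8) holds along a sequence for which $\nabla y_j\to\nabla y$ in measure, and $K_j$, $\delta_j$ and $\mathcal A_j(y_j)$ converge to $K$, $\delta$ and $\mathcal A(y)$. By (7), $\eta_{R,j}\rightharpoonup\eta_R$ in $W^1_2$. The coefficient matrices converge boundedly in measure, so
$$
\mathcal D_j\eta_{R,j}\rightharpoonup\mathcal D\eta_R\quad\text{in }L^2,\tag{11}
$$
and (8) holds in the limit.

For $\delta>0$ and general data, exhaust $\Omega$ by smooth domains $\Omega_j$ with bounded perimeters and curvatures, and choose smooth $c_j\overset{*}{\rightharpoonup}c$. Extend the regularized states $y_j$ on $\Omega_j$ by $v_j$. Then $y_j-v_j+v$ is a minimizing sequence for the strongly convex regularized energy on $\Omega$, so $y_j\to y$ in $W^1_2$. The preceding argument, applied on compact subsets, gives (8). The case $\delta=0$ and the last assertion follow in the same way from Lemma 1.1. $\square$

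### 1.3. The Linearized Equation

Throughout this subsection, all states are among those covered by Theorem 1.2.

**Definition 1.3** (energy space). The space $V_y$ is the closure of $\{(\zeta,\mathcal D\zeta):\zeta\in C_c^\infty(\Omega)\}$ in $L^1\times(L^2)^n$.

It contains the pairs $(\zeta,\mathcal D\zeta)$ with $\zeta\in\mathring W^1_2$. It contains no others if $\delta>0$ or $\nabla y\in L^\infty$. For degenerate weights, such closures are in general unstable under limits. Theorem 1.2 excludes this instability.

**Lemma 1.4** (closure).

(i) *Let $y_j\to y$ as in Lemma 1.1, and let $(z_j,G_j)\in V_{y_j}$ be bounded in $L^1\times(L^2)^n$. Along a subsequence, $z_j\to z$ almost everywhere and $G_j\rightharpoonup G$ in $L^2$, with $(z,G)\in V_y$.*

(ii) *For $(z,G)\in V_y$, the field $G$ is determined by $z$. If $z\in L^2$, the approximating functions in Definition 1.3 can be chosen to converge in $L^2$.*

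*Proof.* We may assume that $z_j\in C_c^\infty$, $G_j=\mathcal D_jz_j\rightharpoonup G$, and $\nabla y_j\to\nabla y$ almost everywhere. Let $\vartheta_m(s)=m\tanh(s/m)$ and $\zeta_j=\eta_{R,j}\vartheta_m(z_j)\in\mathring W^1_2$. Then
$$
\mathcal D_j\zeta_j=\eta_{R,j}\vartheta_m'(z_j)G_j+\vartheta_m(z_j)\mathcal D_j\eta_{R,j}.
$$
By (7) and (8), $\zeta_j$ is bounded in $\mathring W^1_2$ for fixed $R$ and $m$.

Take $m=1$. By Rellich's theorem and a diagonal argument, $\zeta_j$ converges almost everywhere for every $R\in\mathbb N$. At almost every point, $\eta_R>0$ for large $R$. Thus $z_j$ has an almost everywhere limit $z$ in $[-\infty,\infty]$, and $z\in L^1$ by Fatou's lemma.

For arbitrary $R$ and $m$, we pass to the limit using (11). This gives $\zeta:=\eta_R\vartheta_m(z)\in\mathring W^1_2$ and
$$
\mathcal D\zeta=\eta_R\vartheta_m'(z)G+\vartheta_m(z)\mathcal D\eta_R .
$$
The last term has $L^2$ norm at most $Cm/R$. Choose $R=m^2$ and let $m\to\infty$. By dominated convergence, $(\zeta,\mathcal D\zeta)\to(z,G)$ in $L^1\times(L^2)^n$. This proves (i).

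For (ii), apply the same argument to a constant sequence. The functions $\zeta$ depend only on $z$ and $y$, and they converge to $z$ in $L^2$ if $z\in L^2$. $\square$

We now regard $V_y$ as a space of functions and write $G=\mathcal Dz$. Set
$$
\mathcal B(z,\zeta)=\int\big(\mathcal Dz\cdot\mathcal D\zeta+\kappa z\zeta\big),\qquad V_y^\kappa=\{z\in V_y:\mathcal B(z,z)<\infty\}.
$$
Given $f$ and $g\in W^1_2$, the *linearized equation* is
$$
z-g\in V_y^\kappa,\qquad\mathcal B(z,\zeta)=\int f\zeta\quad\text{for all }\zeta\in C^\infty_c(\Omega),\tag{12}
$$
where $\mathcal Dz=\mathcal D(z-g)+\mathcal Dg$. If $\kappa>0$, then $(V_y^\kappa,\mathcal B)$ is a Hilbert space in which $C_c^\infty$ is dense, by Lemma 1.4(ii). Hence (12) has a unique solution for every $f\in L^2$.

For a direction $\dot c=(h,g,k)\in\mathcal X$, let $\mathcal L_\delta(c)\dot c$ be the solution of (12) with
$$
f=h+\operatorname{div}(k\sigma)=h+K\sigma\cdot\nabla(k/K)+(k/K)(\kappa y-u).\tag{13}
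$$
This function is bounded when $\delta=0$.

### 1.4. Differentiability Of $\mathcal S$

**Theorem 1.5** ($\mathcal S$ is $C^1$ with gravity). *Let $\kappa>0$ and $1\le r<\infty$. Then $\mathcal S:U\to L^r(\Omega)$ is continuously Fréchet differentiable, and $\mathcal S'(c)=\mathcal L_0(c)$.*

*Proof.* $\boxed{1}$ Let $c_j\overset{*}{\rightharpoonup}c$ in $U$ and $0\le\delta_j\to0$. Let $z_j$ solve (12) at $y_j$, with data $f_j\rightharpoonup f$ in $L^2$ and $g_j\to g$ in $W^1_2$. Testing with $z_j-g_j$ shows that $\mathcal B_j(z_j-g_j,z_j-g_j)$ is bounded.

By Lemma 1.4, a subsequence of $z_j$ converges almost everywhere to some $z\in g+V^\kappa_y$, and $\mathcal D_jz_j\rightharpoonup\mathcal Dz$. The $L^2$ bound gives convergence in $L^1$. Since $\mathcal D_j\zeta\to\mathcal D\zeta$ in $L^2$ for $\zeta\in C_c^\infty$, the limit solves (12). By uniqueness, the whole sequence converges.

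Lemma 1.1 gives $\sigma_j\to\sigma$ in $L^2$. So the functions (13) converge weakly whenever $\dot c_j\overset{*}{\rightharpoonup}\dot c$, and then
$$
\mathcal L_{\delta_j}(c_j)\dot c_j\to\mathcal L_0(c)\dot c\quad\text{in }L^1.\tag{14}
$$

$\boxed{2}$ Apply step 1 with $\delta_j>0$ and with $c$, $f\in L^\infty$ and $g\in W^2_\infty$ fixed. The weak maximum principle for the regularized problems shows that the solution of (12) with $\delta=0$ satisfies
$$
\|z\|_{L^\infty}\le\max\{\|g\|_{L^\infty},\ \|f\|_{L^\infty}/\kappa\}.
$$
Hence (14) holds in $L^r$ when $\delta_j=0$. Every bounded sequence of directions has a weakly-$*$ convergent subsequence, along which $\mathcal L_0(c_j)\dot c_j$ and $\mathcal L_0(c)\dot c_j$ have the same limit. Therefore $\mathcal L_0(c_j)\to\mathcal L_0(c)$ in the norm of operators from $\mathcal X$ to $L^r$.

$\boxed{3}$ Let $\delta>0$, let $c$ and $c+\dot c$ belong to $U$, and put $y_s=\mathcal S_\delta(c+s\dot c)$. The quotient $z_s=(y_s-y_0)/s$ belongs to $g+\mathring W^1_2$ and satisfies
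$$
\int\big(K\bar A_s\nabla z_s\cdot\nabla\zeta+\kappa z_s\zeta\big)=\int\big(h\zeta-k\sigma_s\cdot\nabla\zeta\big)\quad\text{for all }\zeta\in\mathring W^1_2 .
$$
Here $\bar A_s$ is the average of $A_\delta$ over the segment from $y_0$ to $y_s$, so $\delta I\le\bar A_s\le2I$. Thus $z_s$ is bounded in $W^1_2$. As $s\to0$, it follows that $\bar A_s\to A_\delta$ in measure and $z_s\to\mathcal L_\delta(c)\dot c$ in $L^2$.

The same argument applies at every $s\in[0,1]$. So $s\mapsto y_s$ is Lipschitz and differentiable in $L^2$, and
$$
\mathcal S_\delta(c+\dot c)-\mathcal S_\delta(c)=\int_0^1\mathcal L_\delta(c+s\dot c)\dot c\,ds.\tag{15}
$$
The integrand is bounded in $L^2$ uniformly in $s$ and $\delta$. By Lemma 1.1, (14) and dominated convergence, (15) holds for $\delta=0$. Together with step 2, this proves the theorem. $\square$

**Remark 1.6.** For fixed $v$ and $K$, the state is defined for all $u\in L^2$. Being a resolvent of $\partial\mathcal A$, the map $u\mapsto y$ is $\kappa^{-1}$-Lipschitz on $L^2$. By density, it is Gâteaux differentiable from $L^2$ to $L^2$ at every $u\in L^\infty$.

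## 2. The State Equation Without Gravity

### 2.1. Admissible Data

In this section $K=1$, $\delta=0$ and $c=(u,v)\in W^1_\infty\times W^2_\infty$. Weak-$*$ convergence now includes a bound on $u_j$ in $W^1_\infty$. Let $\Lambda_1,\dots,\Lambda_m$ be the components of $\partial\Omega$. We denote by $U_0$ the open set of controls satisfying Giaquinta's condition [14]
$$
\theta:=\|u\|_{W^{-1}_\infty}=\sup\Big\{\int u\zeta:\ \zeta\in C_c^\infty,\ \|\nabla\zeta\|_{L^1}\le1\Big\}<1,\tag{16}
$$
together with
$$
\int u\ne\sum_{i=1}^m\pm|\Lambda_i|\quad\text{for every choice of signs}.\tag{17}
$$
If $\partial\Omega$ is connected, (16) implies (17). If $\theta>1$ and $\kappa=0$, then (6) has no solution, because $|\sigma|\le1$.

Under (16), states are bounded uniformly in $\kappa\ge0$. Indeed, for $t\ge\|v\|_{L^\infty}$, comparison of $y$ with $\min\{y,t\}$ gives
$$
(1-\theta)\Big(|D(y-t)^+|(\Omega)+\int_{\partial\Omega}(y-t)^+\Big)\le|\{y>t\}| .
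$$
By the Sobolev inequality, $I(t)=\int(y-t)^+$ satisfies $(1-\theta)I\le C(-I')^{1+1/n}$. Integrating this inequality, and arguing likewise for $-y$, yields
$$
\|y\|_{L^\infty}\le\|v\|_{L^\infty}+C/(1-\theta).
$$
In particular, Lemma 1.1 with $\kappa_j\downarrow0$ produces a state for $\kappa=0$.

We use the classical interior regularity theorem [13, 14]: if $u$ is Lipschitz and satisfies (16), and $\kappa\ge0$, then the minimizers of (3) are locally Lipschitz in $\Omega$ and differ from each other by constants. By linear theory, they belong to $W^3_{p,\mathrm{loc}}$ for all $p<\infty$. Walls can therefore occur only at the boundary.

### 2.2. The Completed Surface

Write points of $\mathbb R^{n+1}$ as $(x,t)$. Let $\Sigma$ be the graph of $y$ over $\Omega$, and let $E=\{(x,t):x\in\Omega,\ t<y(x)\}$. Let $Z=\partial\Omega\times\mathbb R$, and let $\Gamma$ be the graph of $v$ over $\partial\Omega$. The integral current
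$$
T=\partial[\![E]\!]-[\![Z\cap\{t<v\}]\!]
$$
consists of $\Sigma$ and the walls, with multiplicity one. Its boundary is $\Gamma$ and its mass is $\mathbf M(T)=\mathcal A(y)$. Put $M=\operatorname{spt}T$.

The following result is essentially contained in [6, 12]. We include the argument because [6] assumes a bound on the size of the curvature.

**Proposition 2.1** ($C^1$ surfaces). *Let $u$ be Lipschitz and satisfy (16), and let $\kappa\ge0$. Then $M$ is a compact $C^1$ hypersurface with boundary $\Gamma$. If such states converge as in Lemma 1.1, then $M_j\to M$ in $C^1$. That is, for large $j$ there are diffeomorphisms $\Phi_j:M\to M_j$ tending to the identity in $C^1$.*

*Proof.* $\boxed{1}$ We show that $T$ is $\lambda$-minimizing:
$$
\mathbf M(T)\le\mathbf M(T+\partial[\![\xi]\!])+\lambda\|\xi\|_{L^1(\mathbb R^{n+1})}\tag{18}
$$
for every integer valued, compactly supported $\xi\in BV(\mathbb R^{n+1})$.

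Let $Y$ be a Lipschitz field on $\mathbb R^n$ with $|Y|\le1$ and $Y=\nu$ on $\partial\Omega$. Apply the divergence theorem to $|\xi|Y$ outside $\overline\Omega\times\mathbb R$. It shows that setting $\xi=0$ there increases the mass of the competitor by at most $\|\operatorname{div}Y\|_{L^\infty}\|\xi\|_{L^1}$.

Next, truncate $1_E+\xi$ to the values $0$ and $1$. Rearrange the resulting set vertically into the subgraph of a function $\tilde y$. Neither operation increases the mass [16, Chapter 14], and $\|\tilde y-y\|_{L^1}\le\|\xi\|_{L^1}$. By minimality and convexity,
$$
\mathcal A(y)\le\mathcal A(\tilde y)-\int(u-\kappa y)(\tilde y-y).
$$
This proves (18) with $\lambda=\|\operatorname{div}Y\|_{L^\infty}+\|u-\kappa y\|_{L^\infty}$.

$\boxed{2}$ A $\lambda$-minimizing current with $C^{1,1}$ boundary has mean curvature at most $\lambda$ away from that boundary. At each point of its support, its dilations subconverge, together with their mass measures, to a nonzero area minimizing cone [12].

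At a point of $M\cap Z$, this cone lies in a half-space. It has the same form as $T$, with $E$ replaced by a subset of that half-space, so its multiplicity is at most one. A minimizing hypercone without boundary in a half-space is supported in the bounding hyperplane [22, Theorem 36.5]. A minimizing hypercone bounded by a linear subspace consists of the two halves of a hyperplane, with multiplicities $i$ and $i-1$ [17]; here necessarily $i=1$. Since $\Sigma$ is smooth, $T$ has density $1$ on $M\setminus\Gamma$ and density $1/2$ on $\Gamma$.

$\boxed{3}$ Allard's interior and boundary theorems [1, 7] state the following. If the mass ratio in a sufficiently small ball is close to $1$, or to $1/2$ for a ball centered on the boundary, then the support is a $C^{1,\beta}$ graph in a smaller ball, with boundary in the second case. The estimates are uniform given bounds for $\lambda$ and for the $C^{1,1}$ norm of the boundary.

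By step 2, these theorems apply to $T$ at every point of $M$. Lemma 1.1 gives $T_j\to T$ and $\mathbf M(T_j)\to\mathbf M(T)$, so the mass measures converge. Thus the theorems also apply to $T_j$ for large $j$, with the same radii and nearby centers. The monotonicity formula gives Hausdorff convergence of the supports. The Arzelà–Ascoli theorem completes the proof. $\square$

Let $N$ be the continuous unit normal orienting $M$, and let $w=N_{n+1}$. On $\Sigma$ we have $N=(-\sigma,w)$ and $w=1/\mathcal Q(y)$.

We record the structure of $M$ near a wall point $(x_0,t_0)\in(M\cap Z)\setminus\Gamma$. Changing the signs of $y$, $u$ and $v$ if necessary, assume that $t_0>v(x_0)$. Choose coordinates in which $\Omega=\{x_n>\gamma(x')\}$ near $x_0$. Since $M$ lies on one side of $Z$, it is tangent to $Z$ at the wall point. So $w=0$ there, and locally
$$
M=\{x_n=\rho(x',t)\},\qquad\rho\ge\gamma,\qquad\rho\text{ is nondecreasing in }t.\tag{19}
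$$
The monotonicity holds because locally $T=\partial[\![E]\!]$, so that the subgraph $E$ equals $\{x_n>\rho\}$.

**Lemma 2.2** (attachment and uniqueness). *Let $\kappa=0$ and $c\in U_0$. Then $w>0$ at some point of $\Gamma$, and the state is unique.*

*Proof.* By (19), the vertical segment from any wall point to $\Gamma$ lies in $M$, and $N=\pm(\nu,0)$ along it. Hence $N$ is constant on each vertical fibre of $M$. It follows that $\sigma$ and $w$ extend continuously to $\overline\Omega$.

Suppose that $w=0$ on $\Gamma$. Then $N$ is horizontal and orthogonal to $\Gamma$, so $\sigma=\pm\nu$ with a constant sign on each $\Lambda_i$. Integrating (6) contradicts (17).

Thus $w(x_0)>0$ for some $x_0\in\partial\Omega$. The fibre over $x_0$ is a single point, so $y(x)\to v(x_0)$ as $x\to x_0$. Any other state differs from $y$ by a constant and has the same $w$. It therefore has the same limit at $x_0$, and equals $y$. $\square$

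We again denote this state by $\mathcal S(c)$. By uniqueness it is the limit of the states with $\kappa\downarrow0$, so Theorem 1.2 and Lemma 1.4 apply to it.

### 2.3. Compactness

Without gravity, $\mathcal B$ has no zero order term. Solutions of (12) might then concentrate at $\partial\Omega$, which would correspond to a wall moving inward. The next theorem rules this out.

**Theorem 2.3** (no concentration on walls). *Let $c_j\overset{*}{\rightharpoonup}c$ in $U_0$ and $0\le\kappa_j\to0$, with states $y_j$. Every sequence $z_j\in V_{y_j}^{\kappa_j}$ with $\mathcal B_j(z_j,z_j)\le1$ is precompact in $L^1(\Omega)$. In particular, there is a constant $C$ such that, for all large $j$,*
$$
\|z\|_{L^1}^2\le C\,\mathcal B_j(z,z)\quad\text{for all }z\in V^{\kappa_j}_{y_j}.\tag{20}
$$

*Proof.* We may assume that $z_j\in C_c^\infty$. In the first three steps, we also assume that $\|z_j\|_{L^1}\le1$. By Lemmas 1.1 and 2.2 and Proposition 2.1, $M_j\to M$ in $C^1$. Define the normal displacement $\psi_j=w_jz_j$ on $\Sigma_j$, extended by zero to $M_j$. Since $dx=w_j\,d\mathcal H^n$ on $\Sigma_j$, we have $\|\psi_j\|_{L^1(M_j)}=\|z_j\|_{L^1}$.

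$\boxed{1}$ *A bound for $\psi_j$.* We drop the index $j$. In this step, derivatives and integrals are taken on $\Sigma$. The mean curvature of $\Sigma$ is $H=u-\kappa y$, and the Jacobi equation reads
$$
-\Delta_\Sigma N=|\nabla_\Sigma N|^2N-\nabla_\Sigma H,\qquad|\nabla_\Sigma H|\le C.\tag{21}
$$
Its last component is
$$
-\Delta_\Sigma w=\big(|\nabla_\Sigma N|^2-\sigma\cdot\nabla_xu\big)w+\kappa(1-w^2).
$$
Test this with $\phi^2/w$, where $\phi$ is Lipschitz with compact support in $\Sigma$. We obtain
$$
\int|\nabla_\Sigma\phi|^2=\int w^2\Big|\nabla_\Sigma\frac\phi w\Big|^2+\int\big(|\nabla_\Sigma N|^2-\sigma\cdot\nabla_xu\big)\phi^2+\kappa\int(1-w^2)\frac{\phi^2}w.\tag{22}
$$
Since $w\nabla_\Sigma(\phi/w)=\nabla_\Sigma\phi-\phi\nabla_\Sigma\log w$, it follows that
$$
\|\phi\,\nabla_\Sigma\log w\|_{L^2(\Sigma)}\le C\|\phi\|_{W^1_2(\Sigma)}.\tag{23}
$$

For $\phi=\psi$, the first and last terms on the right of (22) add up to at most $\mathcal B(z,z)\le1$. To treat the curvature term, fix a smooth field $\bar N$ on $\mathbb R^{n+1}$ with $|N_j-\bar N|\le1/10$ on $M_j$ for all large $j$. Test (21) with $\psi^2\bar N$. The derivatives of $N$ are orthogonal to $N$, so
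$$
\frac9{10}\int|\nabla_\Sigma N|^2\psi^2\le\frac15\int|\nabla_\Sigma N||\psi||\nabla_\Sigma\psi|+C\int(1+|\nabla_\Sigma N|)\psi^2 .
$$
Young's inequality gives $\int|\nabla_\Sigma N|^2\psi^2\le\frac12\int|\nabla_\Sigma\psi|^2+C\int\psi^2$. Inserting this in (22), we find
$$
\int|\nabla_\Sigma\psi|^2\le2+C\int\psi^2 .
$$
By the $L^1$ bound and Ehrling's lemma on $M$, the functions $\psi_j\circ\Phi_j$ are bounded in $\mathring W^1_2(M)$. A subsequence converges in $L^2(M)$ to a function in $\mathring W^1_2(M)$, which we now call $\psi$.

$\boxed{2}$ *The limit vanishes on the walls.* Fix a wall point $(x_0,t_0)$ of $M$, say with $t_0>v(x_0)$. Let $(x_0,t_1)$ be the top of the fibre of $M$ over $x_0$. Near the segment $\{x_0\}\times[t_0,t_1]$, the surfaces $M$ and $M_j$ have the form (19) over a cylinder
$$
O=O'\times(t_0-2\tau,\,t_1+2\tau),
$$
where $O'$ is a ball about $x_0'$, and $\rho_j\to\rho$ in $C^1(\overline O)$. We regard $\psi_j$, $\psi$ and $w_j$ as functions on $O$.

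Put $t_2=t_1+\tau$. By the choice of $t_1$, the point of $M$ over $(x_0',t_2)$ lies in $\Sigma$. After shrinking $O'$, we therefore have $w_j\ge w_*>0$ on $O'\times\{t_2\}$ for large $j$. Define
$$
\Psi_j(x',t)=\int_{t_0-2\tau}^t|\psi_j(x',s)|\,ds .
$$
These Lipschitz functions are bounded in $W^1_2(O)$. As $z_j$ has compact support, $\psi_j$ vanishes on $\{\rho_j-\gamma\le\epsilon_j\}$ for some $\epsilon_j>0$. Since $\rho_j$ is nondecreasing in $t$, the function $\Psi_j$ vanishes there too.

Consequently, the product of $\Psi_j$ with a fixed cutoff function in $C_c^\infty(O)$ is admissible in (23). Hence $\Psi_j\,\partial_t\log w_j$ is bounded in $L^2(O_1)$, where $O_1=O''\times(t_0-\tau,t_2)$ and $O''$ is a smaller concentric ball. Wherever $\Psi_j(x',t)>0$ in $O_1$, the monotonicity of $\Psi_j$ gives
$$
\Psi_j(x',t)\,\log\frac{w_*}{w_j(x',t)}\le\int_t^{t_2}\Psi_j\,|\partial_s\log w_j|\,ds .
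$$
The right hand side is bounded in $L^2(O_1)$.

On the contact set $W=O_1\cap\{\rho=\gamma\}$, we have $w_j\to0$ uniformly. Thus $\Psi_j\to0$ in $L^2(W)$. The limit $\Psi=\int_{t_0-2\tau}^t|\psi|\,ds$ therefore vanishes on $W$, and so does $|\psi|=\partial_t\Psi$, almost everywhere. We conclude that $\psi=0$ almost everywhere on $M\cap Z$.

$\boxed{3}$ *Convergence in $L^1$.* On compact subsets of $\Omega$, the functions $w_j$ are bounded below, so $z_j\to z:=\psi/w$ in $L^2_{\mathrm{loc}}(\Omega)$. With $d=\operatorname{dist}(x,\partial\Omega)$,
$$
\limsup_{j\to\infty}\int_{\{d<\epsilon\}}|z_j|\,dx\le\int_{M\cap\{d\le\epsilon\}}|\psi|\,d\mathcal H^n .
$$
By step 2, the right hand side tends to zero with $\epsilon$. Hence $z_j\to z$ in $L^1(\Omega)$.

$\boxed{4}$ *The $L^1$ bound.* Suppose that $\|z_j\|_{L^1}\to\infty$ along a subsequence, and apply steps 1–3 to $z_j/\|z_j\|_{L^1}$. The energies tend to zero, so the limit $z$ is a nonzero constant. Then $w=\psi/z$ almost everywhere on $M$, including the walls. The continuous function $w$ thus belongs to $\mathring W^1_2(M)$ and vanishes on $\Gamma$. This contradicts Lemma 2.2.

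So every sequence as in the statement is bounded, and hence precompact, in $L^1$. Estimate (20) follows by contradiction. $\square$

### 2.4. Differentiability Of $\mathcal S$

Apply (20) to a constant sequence with $\kappa=0$. It shows that $(V_y,\mathcal B)$ is a Hilbert space embedded in $L^1$. Thus (12) has a unique solution for every $f\in L^\infty$.

**Theorem 2.4** ($\mathcal S$ is $C^1$ without gravity). *Let $\kappa=0$ and $K=1$. Then $\mathcal S:U_0\to L^1(\Omega)$ is continuously Fréchet differentiable. The derivative $\mathcal S'(c)$ is compact, and it maps $(h,g)$ to the solution of (12) with $f=h$.*

*Proof.* Let $c_j\overset{*}{\rightharpoonup}c$ in $U_0$, $0\le\kappa_j\to0$ and $(h_j,g_j)\overset{*}{\rightharpoonup}(h,g)$. Let $z_j$ be the corresponding solutions of (12), and put $e_j^2=\mathcal B_j(z_j-g_j,z_j-g_j)$. Testing with $z_j-g_j$ and using (20) gives
$$
e_j^2\le C\|z_j-g_j\|_{L^1}+Ce_j\le Ce_j .
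$$
By Theorem 2.3, $z_j$ is precompact in $L^1$. By Lemma 1.4, each limit solves (12) at $\mathcal S(c)$. Hence $z_j$ converges in $L^1$ to the unique solution of that problem.

For $\kappa_j=0$, this shows that the solution operator of (12) is compact and depends continuously on $c$ in operator norm, as in step 2 of Theorem 1.5.

Now take a segment from $c$ to $c+\dot c$ in $U_0$. Formula (15) holds on it for $\delta=0$ and every $\kappa>0$. By the first paragraph, the integrand converges in $L^1$ as $\kappa\downarrow0$, uniformly in $s$. The states converge by Lemmas 1.1 and 2.2. So (15) holds for $\kappa=0$, which proves the theorem. $\square$

## 3. Optimality Conditions

We consider the reduced functional $\mathcal J(c)$ from (1) in either of two settings:

- $\kappa>0$, $y_d\in L^2$ and $U_{ad}\subset U$;
- $\kappa=0$, $K=1$, $y_d\in L^\infty$ and $U_{ad}\subset U_0$. In this case $k=0$ below.

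The set $U_{ad}$ is nonempty, convex, bounded, and closed under weak-$*$ convergence.

**Theorem 3.1** (existence and first order conditions). *An optimal control exists. The functional $\mathcal J$ is Fréchet differentiable on $U$, respectively $U_0$, and for $\dot c=(h,g,k)$,*
$$
\mathcal J'(c)\dot c=\int(\varphi+\alpha u)h+\int\varphi\operatorname{div}(k\sigma)+\int(y-y_d)g-\mathcal B(\varphi,g).\tag{24}
$$
*Here $y=\mathcal S(c)$, and the adjoint state $\varphi$ is the unique element of $V_y^\kappa$ that solves*
$$
-\operatorname{div}(KA[y]\nabla\varphi)+\kappa\varphi=y-y_d\tag{25}
$$
*in the sense of (12). Every local optimal control $\overline c$ satisfies*
$$
\mathcal J'(\overline c)(c-\overline c)\ge0\quad\text{for all }c\in U_{ad}.
$$

*Proof.* A minimizing sequence has a weakly-$*$ convergent subsequence with limit in $U_{ad}$. The states are uniformly bounded, and they converge in $L^2$ by Lemma 1.1 and uniqueness. Weak lower semicontinuity of the norm gives existence.

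For $\kappa>0$, differentiability follows from Theorem 1.5 with $r=2$. For $\kappa=0$, put $e=\mathcal S(c+\dot c)-\mathcal S(c)$. The tracking term changes by $\int(y-y_d)e+\frac12\int e^2$, where $y-y_d\in L^\infty$. Along any sequence $\dot c\to0$, the quotients $e/\|\dot c\|$ are precompact in $L^1$ by Theorem 2.4, while $e\to0$ boundedly in measure. Hence $\int e^2=o(\|\dot c\|)$.

In both cases, the derivative of the tracking term is $\int(y-y_d)z$ with $z=\mathcal S'(c)\dot c$. By density, we may test (25) with $z-g$ and (12) with $\varphi$. This gives
$$
\int(y-y_d)(z-g)=\mathcal B(\varphi,z-g)=\int f\varphi-\mathcal B(\varphi,g),
$$
with $f$ as in (13), and (24) follows. The variational inequality follows from the convexity of $U_{ad}$. $\square$

**Remark 3.2.** No multiplier or complementarity relation is attached to the walls. For example, let $\kappa>0$, fix $v$ and $K$, and impose bounds $u_a\le u\le u_b$ of arbitrary finite size. Then every local optimal control satisfies
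$$
\overline u=\min\{u_b,\max\{u_a,-\overline\varphi/\alpha\}\}.
$$
If $\kappa=0$, $K=1$ and $\nabla y$ is bounded, then $V_y=\mathring W^1_2$ and (25) is the adjoint equation of [4].

## 4. Examples

Let $n=2$, $K=1$, $r=|x|$ and $e_r=x/r$. Let $\mathbf t\in C(\overline\Omega)\cap W^1_2$ be a field with $|\mathbf t|\le1$, and let $\phi\in BV\cap L^2$. The Cauchy–Schwarz inequality and integration by parts give
$$
\mathcal A(\phi)\ge\int\Big(\sqrt{1-|\mathbf t|^2}-\phi\operatorname{div}\mathbf t\Big)+\int_{\partial\Omega}v\,\mathbf t\cdot\nu.\tag{26}
$$
Equality holds if $\mathbf t=\nabla\phi/\mathcal Q(\phi)$, $\mathbf t\cdot D^s\phi=|D^s\phi|$, and $(v-\phi)\,\mathbf t\cdot\nu=|v-\phi|$ on $\partial\Omega$. In that case, $\phi$ is a state for $u=\kappa\phi-\operatorname{div}\mathbf t$.

In each example we choose a profile $0\le s(r)\le1$ and set
$$
\sigma=-s\,e_r,\qquad y(r)=\int_r^2\frac{s}{\sqrt{1-s^2}} .
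$$

### 4.1. Catenoid On An Annulus

Let $\Omega=\{1<r<2\}$, $\kappa=0$, $u=0$ and $v=m(2-r)$ with $m>0$. These controls lie in $U_0$, and the state has $s=b/r$ for a constant $b$.

For $m<m_*=\operatorname{arccosh}2$, the constant $b\in(0,1)$ is determined by
$$
m=b\big(\operatorname{arccosh}(2/b)-\operatorname{arccosh}(1/b)\big).
$$
For $m\ge m_*$, we have $b=1$, and a wall of height $m-m_*$ stands on the inner circle. Expanding near $b=1$ gives
$$
b=1-\tfrac12\big((m_*-m)^+\big)^2\,(1+o(1))\quad\text{as }m\to m_* .
$$
The integral of $y$ over $\{r>3/2\}$ is smooth in $b$ with positive derivative. Hence $\mathcal S$ is **not twice differentiable** at $m_*$.

The inner trace of the state is $\min\{m,m_*\}$, which has a kink. So $L^1$ cannot be replaced by $L^\infty$ or $BV$ in Theorem 2.4.

### 4.2. Two Walls On An Annulus

Keep the same domain and $\kappa=0$. Fix $0<\beta<1$ and $1<r_1<r_2<2$. Let $s=1-|r-r_i|^{1+\beta}$ near each $r_i$. Elsewhere let $s$ be smooth with values in $(0,1)$, and let $s(1)=s(2)=1/2$.

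Then $u=-\operatorname{div}\sigma$ belongs to $C^{0,\beta}$. It satisfies (17), because $\int u=\pi$. It satisfies (16), because for small $\epsilon>0$ the field $\sigma+\epsilon e_r/r$ has the same divergence as $\sigma$ and maximal length less than one. The functions
$$
y+t\,1_{\{r<r_1\}}+(1-t)\,1_{\{r<r_2\}},\qquad0\le t\le1,
$$
have the same boundary values, and all are states by (26). Thus **Hölder continuity of $u$ is not sufficient** in Theorem 2.4.

Condition (17) cannot be dropped either. For $s=1-(r-1)(2-r)$, the control is smooth and satisfies (16), but $\int u=4\pi-2\pi$. Take $v=y+1$ on the inner circle and $v=0$ on the outer one. Then $y+t$ is a state for every $t\in[0,1]$.

### 4.3. An Interior Wall On A Disc

Let $\Omega=\{r<2\}$, $\kappa=1$ and $v=0$. Take $s=r/2$ near $r=0$ and $s=1-|r-1|^\beta$ near $r=1$, with $1/2<\beta\le1$. Elsewhere let $s$ be smooth with values in $(0,1)$. Put $H=-\operatorname{div}\sigma$, $u=y+H\in L^2$ and $h=1_{\{r<1\}}$. By (26),
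$$
\mathcal S(u+th)=y+th\quad\text{for }t\ge0 .
$$
So a wall opens at $t=0$. For $\beta=1$ the control is bounded, and by Theorem 1.5 the derivative from the left is also $h$.

Now let $\beta<2/3$. Then $u\in L^p$ for $p<1/(1-\beta)$, and this covers any given $p<3$ for suitable $\beta$. We claim that $\mathcal S:L^2\to L^2$ is **not Gâteaux differentiable** at $u$.

Suppose it were, and put $y_t=\mathcal S(u-th)$. Then $z_t=(y-y_t)/t\to h$ in $L^2$ as $t\downarrow0$. Minimality of $y_t$ gives
$$
\mathcal A(y_t)-\mathcal A(y)-\int H(y_t-y)\le t^2\int hz_t .
$$
Let $\chi$ be a radial cutoff function with $0\le\chi\le1$ and $\chi=1$ at $r=1$. Apply (26) to $y_t$ with $\mathbf t=(1-t\chi)\sigma$, and expand $\sqrt{1-|\mathbf t|^2}$ to second order. This bounds the left hand side from below by
$$
-t^2\int z_t\operatorname{div}(\chi\sigma)-\frac{t^2}2\int\chi^2\mathcal Q(y)^3 .
$$
Dividing by $t^2$ and letting $t\downarrow0$, we obtain
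$$
2\pi-\tfrac12\int\chi^2\mathcal Q(y)^3\le\pi .
$$
But $\mathcal Q(y)^3\le C|r-1|^{-3\beta/2}$ is integrable. Shrinking the support of $\chi$ gives a contradiction.

## 5. Conclusion and future work

Under the hypotheses of Theorems 1.5 and 2.4, the formation of walls does not obstruct first order sensitivity analysis. The degeneracy of the mean curvature operator gives the walls zero capacity, so the nonsmooth terms in (3) contribute no inequality to the derivative. This yields gradients and optimality conditions for distributed and boundary control with large data and, in the presence of gravity, for control by a scalar surface tension.

Several questions remain open. With gravity, we do not know whether differentiability holds at all $u\in L^p$ for some $3\le p<\infty$. We have not treated variable surface tension without gravity, or the matrix valued coefficient suggested in [4]. Finally, Section 4.1 shows that a second order theory for large data must work without a classical second derivative of $\mathcal S$.
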